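# How Superquadratic Can the Loss Be? Limits of the Sparse Bias of One-Sample Parameterized Regression under Edge of Stability

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang and Karbasi (2024) showed that gradient descent (GD) on one-sample regression with $\boldsymbol\beta=\mathbf w_+^2-\mathbf w_-^2$ can converge under the Edge of Stability (EoS) even when the loss is quadratic. They bounded the distance from its limit to the sparse prior linearly in the excess step-size. We study how far this conclusion extends to losses that grow faster. Our setting has one sample in any dimension $d\ge2$, vanishing initialization, a 1-sparse prior of size $\mu$ on the largest feature, and no ties for the two largest features.

For the loss $r^2/4+\gamma r^4/(8\mu^2)$, the answer changes at $\gamma=1$. Let the step-size exceed the stability threshold by a small relative amount $\epsilon$. Outside a countable set of initialization scales, the error is asymptotic to an explicit multiple of $\epsilon$ if $0\le\gamma<1$, and of $\epsilon^{1/3}$ if $\gamma=1$. If $\gamma>1$, the error jumps to a constant strictly *before* the threshold, on a set of scales of positive logarithmic density. For $\gamma>3$ we prove this when the ratio of the two largest features lies in $[1/2,2/3]$. The same jump occurs for the loss $|r|^3$, although every interpolator then has zero sharpness. These examples follow from a general criterion based on the 2-cycles of a scalar map.

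## 1 Introduction

GD with step-size $\eta$ often converges even though the sharpness, the top eigenvalue of the Hessian, exceeds $2/\eta$ along the way (Cohen et al., 2021). Several explanations of this EoS phenomenon rely on a subquadratic loss (Ma et al., 2022; Ahn et al., 2023; Song and Yun, 2023).

Zhang and Karbasi (2024) showed that a quadratic parameterization can take over this role. They consider one sample in $\mathbb R^2$, the loss $r^2/4$, a sparse prior $\boldsymbol\beta^*$ of size $\mu$, and an initialization of scale $\alpha$. For oscillating trajectories with $\eta\mu<1$, they bound the error $\|\boldsymbol\beta_\infty-\boldsymbol\beta^*\|$ by a power of $\alpha$. For $\eta\mu$ slightly above $1$, they bound it by $\mathcal C(\eta\mu-1)$. In this picture, the sparse bias lasts as long as the sparse solution is linearly stable, and then degrades linearly.

Since quadratic growth is not the boundary of this picture, we ask where the boundary is. We locate it strictly inside the superquadratic losses, and we prove lower bounds on the error on it and on both sides of it.

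### 1.1 Our contribution and relation to previous works

All results concern the one-sample model of Assumption 1, with $\alpha\to0$.

- We give a variational formula for a step-size $\eta_\star$, which is at most the linear stability threshold $\eta_{\rm lin}$. For $\eta<\eta_\star$, GD recovers the prior, and we find the exact exponent of $\alpha$ in the error (Theorem 1).
- For analytic losses with no 2-cycle up to and including $\eta_{\rm lin}$, we find the exact asymptotics of the error just past $\eta_{\rm lin}$, for all but countably many small $\alpha$ (Theorem 2). For the quadratic loss, the linear bound of Zhang and Karbasi therefore has the right order, but its constant must depend on the data.
- For the losses that do have such a cycle, under an explicit side condition, the error jumps to a constant just past $\eta_\star$ on a set of scales of positive logarithmic density (Theorem 3). The condition holds for every loss of at most quartic growth if the feature ratio lies in $[1/2,2/3]$.
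- The inequality $l'(r)\le l''(0)(r+r^3/\mu^2)$ on $[0,\mu]$ guarantees $\eta_\star=\eta_{\rm lin}$, and the coefficient of $r^3$ cannot be increased (Proposition 1 and Corollary 1).

We take from Zhang and Karbasi the model, its multiplicative form, and the idea of comparing GD with a scalar map while a second coordinate grows. Their analysis sets the negative weights to zero after an initial phase. We track all $2d$ weights, because under a superquadratic loss the negative weights can grow.

### 1.2 Related works

**Edge of Stability.** Chen and Bruna (2023) gave a condition on third and fourth derivatives under which a small 2-cycle exists just past the threshold, and Mulayoff and Stich (2026) extended it to several variables. Applied to $w\mapsto l(w^2-\mu)$ in our quartic family, the condition reads $\gamma<1$. The local significance of $\gamma=1$ is thus due to them.

Under conditions of this type, MacDonald et al. (2025) and Gan (2026) prove convergence from initial points near a manifold of minima. Gan also computes the final sharpness for objectives $l(uv)$, following an example of Zhu et al. (2023). Our results follow GD from vanishing initialization, and they include degenerate and subcritical cases, where the condition fails.

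For the quadratic loss, the scalar map is a classical cubic map (Chen et al., 2023; Hofmann, 2026). Stable cycles below the stability threshold are known in logistic regression (Meng et al., 2024), where they prevent convergence. In Theorem 3 the cycle is transient, and it changes the interpolator that GD selects.

**Implicit bias of diagonal linear networks.** Gradient flow from small initialization favors sparse interpolators (Woodworth et al., 2020). Nacson et al. (2022) and Matveev et al. (2025) study the effect of the step-size through the sharpness of minima. Even et al. (2023) and Sanyal et al. (2026) describe the limit through sums along the trajectory. Our monotone quantity $b/a^x$ is a relative of the gain of Even et al. These regression analyses use the quadratic loss.

## 2 Preliminary and setup

**Notations.** Powers of vectors are coordinate-wise, and $\|\cdot\|$ is the Euclidean norm. We write $f\asymp g$ for $f=\Theta(g)$. A set $\mathcal A\subset(0,1)$ has *positive logarithmic density* if
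$$\liminf_{s\to0}\frac1{\log(1/s)}\int_{\mathcal A\cap(s,1)}\frac{d\alpha}\alpha>0 .$$

### 2.1 Model and algorithm

We run GD with constant step-size $\eta$ on
$$\mathcal L(\mathbf w)=l(r),\qquad r=\langle\mathbf x,\boldsymbol\beta\rangle-y,\qquad\boldsymbol\beta=\mathbf w_+^2-\mathbf w_-^2 .$$

**Assumption 1.**

1. $d\ge2$ and $\mathbf x=(1,x_2,\dots,x_d)$, where $x:=|x_2|\in(0,1)$ and $|x_i|<x$ for $i\ge3$. The prior is $\boldsymbol\beta^*=(\mu,0,\dots,0)$, and $y=\mu>0$.
2. $l$ is even and $C^2$, with $l''(r)>0$ for $r\ne0$.
3. $\mathbf w_{0,\pm}=\alpha\mathbf 1$ with $\alpha>0$.

This assumption is in force throughout. We say that GD converges if $\boldsymbol\beta_t$ converges to an interpolator $\boldsymbol\beta_\infty$, and we then write $\mathrm{Err}=\|\boldsymbol\beta_\infty-\boldsymbol\beta^*\|$. Put
$$k=x(1-x),\qquad\phi(\rho)=2l'(\mu\rho),\qquad\eta_{\rm lin}=1/\phi'(0)\in(0,\infty].$$
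The minimum-norm parameters representing $\boldsymbol\beta^*$ have sharpness $4\mu l''(0)=2/\eta_{\rm lin}$.

### 2.2 The cycle threshold

If only the first positive weight is nonzero, then $a=w_{+,1}^2/\mu$ follows the map
$$F_\eta(a)=a\,\big(1-\eta\phi(a-1)\big)^2 .$$
For $u\in(0,1)$, let $v\in(0,u)$ be the unique solution of $(1+v)\phi(v)^2=(1-u)\phi(u)^2$. Define
$$q=\sqrt{\frac{1+v}{1-u}}=\frac{\phi(u)}{\phi(v)},\qquad\Lambda(u)=\frac1{\phi(v)}-\frac1{\phi(u)},\qquad\eta_\star=\inf_{0<u<1}\Lambda(u).$$
Then
$$\Lambda(u)\phi(u)=q-1,\qquad\Lambda(u)\phi(v)=1-1/q,\tag{1}$$
so $\{1-u,1+v\}$ is a 2-cycle of $F_{\Lambda(u)}$.

Lemma 1 shows that $\Lambda(0^+)=\eta_{\rm lin}$ and $\Lambda(1^-)=\infty$. For a given $\mu$, every loss is therefore of exactly one of two types.

- It is **soft** if $\Lambda(u)>\eta_{\rm lin}$ for all $u\in(0,1)$. Then $\eta_\star=\eta_{\rm lin}<\infty$.
- It is **hard** if $\Lambda$ attains its infimum in $(0,1)$. This is always the case when $\eta_\star<\eta_{\rm lin}$.

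We use two abbreviations for the behavior past $\eta_\star$.

**Asymptotic law.** We write $\mathrm{Err}\sim f(\epsilon)$ if the following holds for $\eta=(1+\epsilon)\eta_{\rm lin}$. For every $\omega>0$ and every sufficiently small $\epsilon>0$, there is $\alpha_0>0$ such that, for all but countably many $\alpha<\alpha_0$, GD converges and $|\mathrm{Err}/f(\epsilon)-1|\le\omega$.

**Jump.** The error *jumps at $\eta_\star$* if there are $c>0$ and $\eta_1>\eta_\star$ with the following property. For every $\eta\in(\eta_\star,\eta_1)$, GD converges with $\mathrm{Err}\ge c$ for all $\alpha$ in a set of positive logarithmic density. The constant $c$ depends on neither $\eta$ nor $\alpha$.

## 3 EoS under Superquadratic Loss: Two Families of Examples

The first family contains the loss of Zhang and Karbasi at $\gamma=0$.

**Corollary 1.** *Let $l(r)=r^2/4+\gamma r^4/(8\mu^2)$ with $\gamma\ge0$, so that $\eta_{\rm lin}=1/\mu$.*

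1. *If $\gamma<1$, then $\eta_\star=1/\mu$ and*
$$\mathrm{Err}\sim\mu\sqrt{1+x^2}\left(\frac1{x(1-x)}+\frac1{4(1-\gamma)}\right)\epsilon .$$
2. *If $\gamma=1$, then $\eta_\star=1/\mu$ and $\mathrm{Err}\sim\frac\mu4\sqrt{1+x^2}\,(\epsilon/5)^{1/3}$.*
3. *If $\gamma>1$, then $\eta_\star<1/\mu$. If moreover $\gamma\le3$ or $x\in[\frac12,\frac23]$, the error jumps at $\eta_\star$.*

A bound linear in $\eta\mu-1$ thus survives for every $\gamma<1$ and fails at $\gamma=1$. In the jump cases of part 3, recovery fails at step-sizes for which the sparse solution is still linearly stable.

In the second family, linear stability gives no information about the step-size.

**Corollary 2.** *Let $l(r)=|r|^m$ with $2<m\le4$. The Hessian of $\mathcal L$ vanishes at every interpolator, and yet $\eta_\star<\infty$. If $m\le\frac72$ or $x\in[\frac12,\frac23]$, the error jumps at $\eta_\star$.*

## 4 Theoretical Analysis: Bias under a General Loss

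**Theorem 1.** *Let $0<\eta<\eta_\star$ and $G=\eta\phi(1)$. For all sufficiently small $\alpha$, GD converges and*
$$\mathrm{Err}\asymp\alpha^{2\theta},\qquad\theta=1-\frac{\log(1+xG)}{\log(1+G)}\in(0,1).$$

**Theorem 2.** *Let $l$ be soft and real analytic on $\mathbb R$, and let $f(\rho)=F_{\eta_{\rm lin}}(1+\rho)-1$. There are an integer $p\ge1$ and a constant $\chi>0$ such that $f(f(\rho))=\rho-4\chi\rho^{2p+1}+O(\rho^{2p+2})$, and*
$$\mathrm{Err}\sim\mu\sqrt{1+x^2}\left[\frac\epsilon{x(1-x)}+\frac14\Big(\frac\epsilon\chi\Big)^{1/p}\right].$$

For a hard loss, let $u_\star$ be the largest minimizer of $\Lambda$. Let $q_\star$ be the corresponding value of $q$, and put $\sigma=(q_\star-1)^2/q_\star$.

**Theorem 3.** *Let $l$ be hard, and suppose that one of the following holds:*

- *(R1) $\sigma<1$;*
- *(R2) $(2-k)\sigma<2$ and $(1-x)\eta_\star\phi(1)<2$.*

*Then the error jumps at $\eta_\star$.*

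We make three remarks.

First, the two terms in Theorem 2 have different origins. To leading order, the first is the mass that must move to the second coordinate to restore linear stability. The second is a quarter of the squared amplitude of the 2-cycle. It dominates when $p\ge2$, and linear stability then predicts the wrong order of the error.

Second, conditions (R1) and (R2) ensure that the second coordinate grows large before any negative weight does. We do not know whether they can be removed.

Third, the restriction to a subset of scales in Theorem 3 is necessary when $\eta<\eta_{\rm lin}$. This is shown at the end of Appendix A.5.

The hypotheses can be checked from the growth of the loss.

**Proposition 1.**

1. *If $l'(r)\le l''(0)(r+r^3/\mu^2)$ on $[0,\mu]$, then $l$ is soft.*
2. *Let $l$ be hard, with $r\,l''(r)\le\nu\,l'(r)$ on $(0,\mu]$. If $\nu=\frac52$, then (R1) holds. If $\nu=3$ and $x\in[\frac12,\frac23]$, then (R2) holds.*

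## 5 Proof overview

### 5.1 Masses and slopes

Exchanging $w_{+,i}$ and $w_{-,i}$ where needed, we may assume that all $x_i\ge0$. We call the $2d$ numbers $z_j=w_{\pm,i}^2/\mu$ *masses* and assign them the *slopes* $\xi_j=\pm x_i$. With $\rho_t=r_t/\mu$, GD gives exactly
$$z_{j,t+1}=(1-\xi_jg_t)^2z_{j,t},\qquad g_t=\eta\phi(\rho_t),\qquad\rho_t=\sum_j\xi_jz_{j,t}-1,\tag{2}$$
starting from $z_{j,0}=\delta:=\alpha^2/\mu$.

Let $a$ and $b$ be the masses of slopes $1$ and $x$. The others are *minor* and have slopes in $[-1,x)$. Let $W$ be the sum of the minor masses, and let $Z=b+W$. At an interpolator,
$$\|\boldsymbol\beta-\boldsymbol\beta^*\|=\mu\sqrt{1+x^2}\;b+O(W).\tag{3}$$

### 5.2 Outline of the main theorems

The mass $a$ reaches constant size while $Z$ is still negligible, and it then follows $F_\eta$. Below $\eta_\star$ it converges, which gives Theorem 1.

On a 2-cycle, $g$ alternates between $1-q$ and $1-1/q$. One period therefore multiplies an infinitesimal mass of slope $\xi$ by
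$$\Big(1+\xi(1-\xi)\frac{(q-1)^2}q\Big)^2 .\tag{4}$$
In the hard case, $b$ grows geometrically near the critical cycle. Its accumulated effect on $a$ is then $O(b)$, so the oscillation cannot stop before $b$ has constant size. The quantity $b/a^x$ is nondecreasing while $g<1$, and this prevents a return to $\boldsymbol\beta^*$.

In the soft case, two steps change $\rho^2$ by about $8\rho^2(\epsilon-kb-\chi\rho^{2p})$, and they change $b/a^x$ by about $2kb\rho^2$. The state moves along a nearly straight line in the $(\rho^2,b)$ plane. We confine it between two linear barriers and read off its endpoint.

## 6 Conclusion

In the one-sample model, the conclusions of Zhang and Karbasi extend to the quartic family for $\gamma<1$, and their linear error bound fails at $\gamma=1$. Under the hypotheses of Theorem 2 or 3, sparse recovery first fails at the cycle threshold $\eta_\star$, which can lie strictly below the stability threshold. We have not determined the behavior at $\eta=\eta_\star$, far above $\eta_\star$, or with several samples.

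## References

- K. Ahn, S. Bubeck, S. Chewi, Y. T. Lee, F. Suarez, Y. Zhang. Learning threshold neurons via the "edge of stability". NeurIPS, 2023.
- L. Chen, J. Bruna. Beyond the edge of stability via two-step gradient updates. ICML, 2023.
- X. Chen, K. Balasubramanian, P. Ghosal, B. Agrawalla. From stability to chaos: analyzing gradient descent dynamics in quadratic regression. arXiv:2310.01687, 2023.
- J. Cohen, S. Kaur, Y. Li, J. Z. Kolter, A. Talwalkar. Gradient descent on neural networks typically occurs at the edge of stability. ICLR, 2021.
- W. A. Coppel. The solution of equations by iteration. Proc. Cambridge Philos. Soc. 51, 1955.
- M. Even, S. Pesme, S. Gunasekar, N. Flammarion. (S)GD over diagonal linear networks: implicit regularisation, large stepsizes and edge of stability. arXiv:2302.08982, 2023.
- E. Gan. Product-stability: provable convergence for gradient descent on the edge of stability. arXiv:2604.02653, 2026.
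- T. Hofmann. The map behind the flow: finite-step gradient descent as a dynamical system. arXiv:2607.04993, 2026.
- C. Ma, D. Kunin, L. Wu, L. Ying. Beyond the quadratic approximation: the multiscale structure of neural network loss landscapes. arXiv:2204.11326, 2022.
- L. E. MacDonald, H. Min, L. Palma, S. Tarmoun, Z. Xu, R. Vidal. Convergence rates for gradient descent on the edge of stability for overparametrised least squares. arXiv:2510.17506, 2025.
- M. Matveev, V. Fojtik, H.-H. Chou, G. Kutyniok, J. Maly. Conflicting biases at the edge of stability: norm versus sharpness regularization. arXiv:2505.21423, 2025.
- S. Y. Meng, A. Orvieto, D. Y. Cao, C. De Sa. Gradient descent on logistic regression with non-separable data and large step sizes. Preprint, 2024.
- R. Mulayoff, S. Stich. On the stability of nonlinear dynamics in GD and SGD: beyond quadratic potentials. Preprint, 2026.
- M. S. Nacson, K. Ravichandran, N. Srebro, D. Soudry. Implicit bias of the step size in linear diagonal neural networks. ICML, 2022.
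- A. Sanyal, T. Jacobs, R. Burkholz. Mind the drift: diagonal linear networks under large learning rates. arXiv:2610.06120, 2026.
- M. Song, C. Yun. Trajectory alignment: understanding the edge of stability phenomenon via bifurcation theory. NeurIPS, 2023.
- B. Woodworth et al. Kernel and rich regimes in overparametrized models. COLT, 2020.
- P. Zhang, A. Karbasi. Criteria and bias of parameterized linear regression under edge of stability regime. arXiv:2412.08025, 2024.
- X. Zhu, Z. Wang, X. Wang, M. Zhou, R. Ge. Understanding edge-of-stability training dynamics with a minimalist example. ICLR, 2023.

# Appendix

## A Proofs of Theorems 1–3

Constants never depend on $\alpha$ or $t$. The symbol $o(1)$ refers to $\alpha\to0$ at fixed $\eta$, uniformly over the times considered. One or two primes on a state variable denote its value after one or two steps. We write $G=\eta\phi(1)$.

### A.1 The scalar map

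Let $T(w)=w(1-\eta\phi(w^2-1))$, so that $F_\eta(w^2)=T(w)^2$.

**Lemma 1.** *The function $\Lambda$ is positive and continuous, with $\Lambda(0^+)=\eta_{\rm lin}$ and $\Lambda(1^-)=\infty$. For $w=\sqrt{1-u}$, the difference $T(T(w))-w$ has the sign of $\Lambda(u)-\eta$.*

*Proof.* The function $v(u)$ is continuous, and $\Lambda=(q-1)/\phi(u)$. As $u\to1$, we have $q\to\infty$. As $u\to0$, we have $q\to1$, and $q-1$ is asymptotic to $(u+v)/2$. If $\phi'(0)=0$, this gives $\Lambda\to\infty$. Otherwise $q=\phi(u)/\phi(v)\to1$ forces $v/u\to1$, so $\Lambda\to1/\phi'(0)$.

Let $\psi(w)=w\phi(w^2-1)$ and $\bar w=\sqrt{1+v}=qw$. By the definition of $v$, $\psi(\bar w)=-\psi(w)>0$. Hence
$$T(T(w))-w=\eta\big[\psi(\bar w)-\psi(T(w))\big],\qquad\bar w-T(w)=w\phi(u)\big(\Lambda(u)-\eta\big).$$
Here $T(w)>0$, and $\psi$ is nonpositive on $(0,1]$ and strictly increasing on $[1,\infty)$. The two expressions therefore have the same sign. ∎

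Let $M_\eta=\max_{[0,1]}F_\eta\ge1$. Call $\eta$ *cycle-free* if $\eta<\Lambda(u)$ for all $u\in(0,1)$. Every $\eta<\eta_\star$ is cycle-free, and so is $\eta_{\rm lin}$ for a soft loss.

**Lemma 2.** *If $\eta\le\eta_\star$, then $\eta\phi(M_\eta-1)<1$. If $\eta$ is cycle-free, the set $\{a>0:\eta\phi(a-1)<1\}$ is invariant under $F_\eta$, and every orbit in it converges to $1$.*

*Proof.* Suppose $M_\eta=F_\eta(1-u)>1$. Since $\eta\le\Lambda(u)$, we have $M_\eta\le1+v$. Then (1) gives $\eta\phi(M_\eta-1)\le1-1/q<1$.

Given $a$ in the stated set, put $M=\max\{a,M_\eta\}$ and $L=\min\{a,\min_{[1,M]}F_\eta\}>0$. The map increases points of $(0,1)$ and decreases points of $(1,M]$. Thus $[L,M]$ is invariant, and its only fixed point is $1$.

The smaller point of a 2-cycle in $[L,M]$ would be some $w^2<1$ with $T(T(w))=w>0$, which Lemma 1 excludes. We conclude by the theorem of Coppel (1955): if a continuous self-map of a compact interval has no point of least period two, then every orbit converges to a fixed point. ∎

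### A.2 Initial phase and control of the small masses

**Lemma 3.** *Fix $c\in(0,1)$, and suppose $\rho_t\le-c$ for all $t<n$. There is $\lambda<1$, independent of $n$ and $\alpha$, such that the following hold.*

1. *For $t\le n$, we have $\rho_t\ge-1$, and every mass other than $a$ is at most $\lambda^ta_t$.*
2. *If $t\ge n$, $g_s<1$ for all $s<t$, and $b_t\le a_t$, then at time $t$ every minor mass of nonnegative slope is at most $\lambda^nb_t$.*

*Proof.* When $g<0$ and $\xi\ge0$, we have $|1+\xi g|\le1-\xi g$. Hence $\boldsymbol\beta_t\ge0$ and $\rho_t\ge-1$ for $t\le n$. It follows that $g_t\in[-G,-\eta\phi(c)]$ for $t<n$. On this compact interval, $|1-\xi g|/(1-g)<1$ for each slope $\xi\neq1$. This proves part 1.

For part 2, a mass of slope $\xi\in[0,1]$ equals $\delta e^{\Psi(\xi)}$, where $\Psi(\xi)=2\sum_{s<t}\log(1-\xi g_s)$. Every summand is concave, and the first $n$ give $\Psi''\le-2c'n$ with $c'=(\eta\phi(c)/(1+G))^2$. Since $\Psi(1)\ge\Psi(x)$, we have $\Psi'(x)\ge0$. Therefore $\Psi(\xi)\le\Psi(x)-c'n(x-\xi)^2$ for $0\le\xi<x$. ∎

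**Lemma 4.** *For small $\alpha$, the mass $a$ reaches $1/(2d)$. Let $n+1$ be the first such time. Then $\rho_t\le-\frac12$ for $t\le n$, and $n\to\infty$ as $\alpha\to0$. Moreover,*
$$\frac1{2d(1+G)^2}\le a_n\le\frac1{2d},\qquad Z_n=o(1),\qquad b_n\asymp\delta^\theta,$$
*where $\theta$ is given by the formula in Theorem 1.*

*Proof.* Until $a$ reaches $1/(2d)$, induction shows that $a$ is the largest mass and that $\rho_t\le da_t-1\le-\frac12$. Each step multiplies $a$ by a factor between $(1+\eta\phi(\frac12))^2$ and $(1+G)^2$. Together with Lemma 3, this gives every claim except the last.

Since $0\le\rho_t+1\le da_t$ and $a_t$ grows geometrically, $\sum_{t<n}|g_t+G|=O(1)$. Thus $a_n\asymp\delta(1+G)^{2n}$ and $b_n\asymp\delta(1+xG)^{2n}$. The last claim follows from $a_n\asymp1$. ∎

Define $Q_j=z_j/a^{\xi_j}$, and write $Q=b/a^x$. For $g<1$, equation (2) gives
$$Q_j'=Q_j\,\frac{(1-\xi_jg)^2}{(1-g)^{2\xi_j}}=Q_j\big(1+\xi_j(1-\xi_j)g^2+O(|g|^3)\big),\tag{5}$$
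where the expansion is at $g=0$.

**Lemma 5.** *For $g$ in a fixed compact subset of $(-\infty,1)$, there are $c,C>0$ such that $Q'\ge(1+cg^2)Q$ and $|Q_j'-Q_j|\le Cg^2Q_j$. Suppose that, from some time on, $g$ stays in such a set, $a$ stays in a compact subset of $(0,\infty)$, and $b$ is positive and bounded. Then all masses converge, and GD converges.*

*Proof.* The inequalities follow from (5) and from the strict inequality $1-xg>(1-g)^x$ for $g\ne0$.

Under the further hypotheses $Q$ is bounded, so $\sum g_t^2<\infty$. Hence $\rho_t\to0$ and each $Q_j$ converges. Any limit point $\hat a$ of $a_t$ solves $\sum_j\xi_jQ_{j,\infty}\hat a^{\xi_j}=1$. The left side is strictly increasing in $\hat a$, so $a_t$ converges, and so do all masses. ∎

The next lemma allows either $a$ or $b$ to be the dominant mass.

**Lemma 6.** *Let $\xi\in\{1,x\}$. Let $B$ be $\xi$ times the mass of slope $\xi$, and let $S$ be the sum of all other masses. Suppose that $\xi\eta_0$ is cycle-free, and let $I$ be a compact subset of $\{B>0:\xi\eta_0\phi(B-1)<1\}$.*

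1. *For every $\bar\rho>0$, there are $N,C,\bar S>0$ with the following property. If $B\in I$, $S\le\bar S$ and $|\eta-\eta_0|\le\bar S$, then $|\rho|<\bar\rho$ within $N$ steps. Until then, $|g|\le C$ and $\xi g<1$.*
2. *Let $\eta=\eta_0$ and $\xi\eta<\eta_\star$. There are $C,\bar S>0$ such that, from any state with $B\in I$ and $S\le\bar S$, we have $\xi g_t<1$ at all times and $\sum_t|g_t|\le C$. In particular GD converges, and each mass grows by a factor of at most $e^{2C}$.*

*Proof.* When $S=0$ and $\eta=\eta_0$, the variable $B$ follows $F_{\xi\eta_0}$. By Lemma 2, each point of $I$ reaches $|\rho|<\bar\rho$ in finite time, with $\xi g<1$ on the way. These are open conditions on finitely many iterates. Compactness of $I$ gives part 1.

For part 2, equation (2) gives
$$\rho'=\rho-Kg,\qquad K=\sum_j\xi_j^2z_j(2-\xi_jg).\tag{6}$$
As $(\rho,S)\to0$, we have $K\to2\xi$ and $Kg/\rho\to2\xi\eta\phi'(0)<2$. So there are $\bar\rho>0$ and $\kappa\in(0,1)$ such that $|\rho|,S\le\bar\rho$ implies
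$$|g|<1,\qquad K\ge\xi,\qquad0\le Kg/\rho\le2-2\kappa .$$
Since $|1-s|\le1-\kappa s$ on $[0,2-2\kappa]$, it follows that $|\rho'|\le|\rho|-\kappa\xi|g|$.

While $S\le\bar\rho$, the sum of the $|g_t|$ is therefore at most $\bar\rho/(\kappa\xi)$, and $S$ grows by a factor of at most $e^{2\bar\rho/(\kappa\xi)}$. If $S$ is small enough on entry, these bounds hold forever. Part 1 provides such an entry once $\bar S$ is small enough. ∎

### A.3 Proof of Theorem 1: $\eta<\eta_\star$

Apply Lemma 6(2) with $\xi=1$ at the time $n$ of Lemma 4. GD converges, $g_t<1$ at all times, and $\sum_{t\ge n}|g_t|=O(1)$. Since $1-xg_t\ge1-x$, we obtain $b_\infty\asymp b_n\asymp\alpha^{2\theta}$.

For a slope $\xi\in[-x,x)$, the ratio $|1-\xi g|/(1-xg)$ is at most a constant below $1$ on $[-G,-\eta\phi(\frac12)]$. The corresponding mass is therefore $o(b_n)$ at time $n$, and it remains so.

Thus $\beta_{\infty,2}=\mu b_\infty(1+o(1))$, and $\beta_{\infty,i}=o(b_\infty)$ for $i\ge3$. Interpolation gives $\beta_{\infty,1}-\mu=-\sum_{i\ge2}x_i\beta_{\infty,i}$. Hence $\mathrm{Err}\asymp b_\infty$. ∎

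### A.4 Proof of Theorem 2: soft losses

**Order of the bifurcation.** Softness and Lemma 1 give $f(f(\rho))>\rho$ for small $\rho<0$. Since $f'(0)=-1$, applying $f$ to this inequality gives $f(f(\rho))<\rho$ for small $\rho>0$. The first nonzero Taylor coefficient of $f(f(\rho))-\rho$ is therefore negative and has odd order at least three. This defines $p$ and $\chi$.

Each $\rho_t$ is an analytic function of $\alpha$ that equals $-1$ at $\alpha=0$. We discard the countably many $\alpha$ for which some $\rho_t$ vanishes.

Fix $\omega\in(0,\frac14)$. We choose $\bar\rho$, then $\epsilon$, then $\alpha$ sufficiently small. In this subsection, constants in $O(\cdot)$ depend only on $l,\mu,\mathbf x$. Put
$$U=(\epsilon/\chi)^{1/p},\qquad Y=\epsilon/k+U/4,\qquad V=\rho^2/U,\qquad\zeta=Q/Y.$$
Then $Y\asymp U$. If $p\ge2$, then $\epsilon/U\to0$ as $\epsilon\to0$.

**Two-step expansion.** Use $\rho$ and the masses other than $a$ as coordinates. By (6), $\rho''=R\rho$, where $R$ is analytic in these coordinates and $\epsilon$ near zero. We know two restrictions of $R$.

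- When $Z=\epsilon=0$, we have $R=1-4\chi\rho^{2p}+O(|\rho|^{2p+1})$.
- When $\rho=0$, we have $K=2(1-s)$ with $s=\sum_j\xi_j(1-\xi_j)z_j=kb+O(W)$. Hence $R=(1-2(1+\epsilon)(1-s))^2=1+4\epsilon-4s+O((\epsilon+Z)^2)$.

The mixed terms of $R$ are $O(|\rho|(\epsilon+Z))$.

Take $\epsilon\le\bar\rho$ and consider the region
$$\mathcal R=\{|\rho|\le\bar\rho,\ Z\le\bar\rho,\ W\le\bar\rho\epsilon\}.$$
In it, $Q/b$, $g/\rho$ and $-\rho'/\rho$ are all $1+O(\bar\rho)$. Write $\Delta$ for the change over two steps. The expansion of $R$ and equation (5) give, in $\mathcal R$,
$$\Delta V=8V\Big[\epsilon(1-V^p)-kY\zeta+O(\bar\rho)(\epsilon+\epsilon V^p+U\zeta)\Big],\tag{7}$$
$$\Delta\zeta=2kUV\zeta\,\big(1+O(\bar\rho)\big).\tag{8}$$

**Two barriers.** Let $E_\pm=V+(1\mp\omega)\zeta$. Since $8kY=8\epsilon+2kU$, for $\bar\rho$ small in terms of $\omega$ we obtain
$$\Delta E_+\le V\big[8\epsilon(1-V^p-\zeta)+\omega\epsilon(1+V^p)-\omega kU\zeta\big],$$
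$$\Delta E_-\ge V\big[8\epsilon(1-V^p-\zeta)-\omega\epsilon(1+V^p)\big].$$
These imply
$$E_-\le1-\omega\ \Longrightarrow\ \Delta E_-\ge\omega\epsilon V,\qquad\quad E_+\ge1+2\omega\ \Longrightarrow\ \Delta E_+\le-\omega\epsilon V.\tag{9}$$

For the first implication, use $V^p+\zeta\le V+\zeta\le1-\omega$. For the second, there are two cases.

- If $p=1$ or $V\ge1$, then $X:=V^p+\zeta\ge1+2\omega$. The bracket is at most $\epsilon[8(1-X)+\omega(1+X)]\le-\omega\epsilon$.
- If $p\ge2$ and $V<1$, then $\zeta\ge2\omega$. The bracket is at most $9\epsilon-2\omega^2kU\le-\omega\epsilon$ for small $\epsilon$.

In addition, two steps multiply each of $V$ and $\zeta$ by $1+O(\bar\rho)$. We may therefore assume that
$$|\Delta E_\pm|\le\tfrac\omega2E_\pm.\tag{10}$$

**The trajectory stays in $\mathcal R$.** Apply Lemma 4 and then Lemma 6(1), with $\xi=1$ and $\eta_0=\eta_{\rm lin}$. They give a time $t_0$ with $|\rho|\le\bar\rho/2$ and $Z=o(1)$, and with $g<1$ at all earlier times. We show by induction that the state lies in $\mathcal R$ at all times $t_0+2i$.

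Suppose this holds up to some such time. Up to the next one, (9) and (10) give $E_+\le\max\{E_+(t_0),1+3\omega\}$, so $UE_+\le\bar\rho^2/2$. Hence $|\rho|\le\bar\rho$ and $b=O(\bar\rho^2)\le\bar\rho/2$, while $a=1+O(\bar\rho)$.

Minor masses of nonnegative slope are $o(1)$ by Lemma 3(2). For negative slopes, (5) shows that $Q_j$ is nonincreasing from $t_0$ on. So $W=o(1)$, which closes the induction.

By Lemma 5, GD converges. Thus $V\to0$, and $\zeta$ has a limit $\zeta_\infty$.

**The endpoint.** All sums below run over the times $t_0+2i$. By (8),
$$\sup\zeta\le\zeta_{t_0}\exp\Big(3kU\sum V\Big).$$
A bound on $\sum V$ that is independent of $\alpha$ therefore forces $\sup\zeta=o(1)$.

Suppose $E_+\ge1+2\omega$ at all these times. Then (9) gives $\sum V\le E_+(t_0)/(\omega\epsilon)$, so $\lim E_+=o(1)$, a contradiction. Hence $E_+<1+2\omega$ at some time. By (9) and (10), $E_+\le1+3\omega$ from then on.

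Suppose $E_-\le1-\omega$ at all these times. Then $\sum V\le1/(\omega\epsilon)$, so $\sup\zeta=o(1)$. Now (7) gives $\Delta V>0$ whenever $0<V\le\frac12$, which contradicts $0<V\to0$. Hence $E_->1-\omega$ at some time. By (9) and (10), $E_-\ge1-2\omega$ from then on.

Passing to the limit,
$$\frac{1-2\omega}{1+\omega}\le\zeta_\infty\le\frac{1+3\omega}{1-\omega}.$$
So $b_\infty=Y(1+O(\omega))$ and $W_\infty=o(1)$. Since $\omega$ is arbitrary, (3) completes the proof. ∎

### A.5 Proof of Theorem 3: hard losses

**A trapping interval.** Let $\bar a=1-u_\star$ and $H=F_\eta\circ F_\eta$. Near $(u_\star,\eta_\star)$, Lemma 1 shows that $H(1-u)-(1-u)$ has the sign of $\Lambda(u)-\eta$. At $\eta=\eta_\star$, the function $H(a)-a$ thus has a local minimum at $\bar a$, and
$$H(\bar a)=\bar a,\qquad H'(\bar a)=1.\tag{11}$$

Define $\kappa>0$ by $(1+k\sigma)^2=1+3\kappa$. For $\xi\in[-1,0)$, the number $|1+\xi(1-\xi)\sigma|$ is below $1$ under (R1), and below $1+k\sigma$ under (R2).

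By (4), (11) and continuity, there are $C_1,c_0>0$, $0<h\le\frac14\min\{u_\star,\bar a\}$ and $\eta_1>\eta_\star$ such that the following hold whenever $\eta\in[\eta_\star,\eta_1]$, $|a-\bar a|\le2h$ and $Z\le2c_0$:

- (i) $0<H'(a)\le1+\kappa$ and $|a''-H(a)|\le C_1Z$;
- (ii) $(1+2\kappa)b\le b''\le(1+4\kappa)b$, and $g,g'<1$;
- (iii) every mass $z$ of negative slope satisfies $z''\le z$ under (R1), and $z''/b''\le z/b$ under (R2).

Decrease $c_0$ so that $c_1:=(1+4\kappa)c_0$ satisfies $c_1\le h$ and $C_1c_1/\kappa\le h$. Decrease $\eta_1$ so that, for $\eta\in[\eta_\star,\eta_1]$,
$$\eta<\Lambda(u_\star+h),\qquad x\eta<\eta_\star,\qquad\eta\phi(M_\eta-1)<1,$$
and also $(1-x)G<2$ under (R2). This is possible by the maximality of $u_\star$ and by Lemma 2.

Now fix $\eta\in(\eta_\star,\eta_1)$ and let $J=[\bar a-h,\bar a]$. The map $H$ is increasing on $J$ and moves both endpoints strictly inward. So $H(J)$ has some distance $c_2>0$ from the complement of $J$.

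**Step 1: entering $J$.** Let $s_0$ be the midpoint of $J$. By the intermediate value theorem, choose $s_{i+1}\in(0,s_i)$ with $F_\eta(s_{i+1})=s_i$. Then
$$(1+\eta\phi(u_\star))^2\le s_i/s_{i+1}\le(1+G)^2 .$$
For a small $h_0>0$, consider the $\alpha$ such that $|\log(\delta/s_n)|\le h_0$ for some sufficiently large $n$. These form a set of positive logarithmic density.

Let $D_t=|\log(a_t/s_{n-t})|$. We show by induction that $D_t\le h/4$ and $\rho_t\le-u_\star/2$ for $t\le n$. Assume the first bound up to time $t$ and the second before time $t$.

Lemma 3(1) gives $Z_t\le4d\lambda^ts_{n-t}\le C\lambda_1^n$ for some $\lambda_1<1$. Hence $\rho_t\le\bar a+h/2+o(1)-1\le-u_\star/2$. The function $2\log(1-\eta\phi(\rho))$ is Lipschitz on $[-1,0]$, and $|\rho_t-(s_{n-t}-1)|\le2s_{n-t}D_t+Z_t$. For $t<n$ it follows that
$$D_{t+1}\le(1+Cs_{n-t})D_t+C\lambda_1^n .$$
Since $\sum_is_i<\infty$, we get $D_{t+1}\le C'(h_0+n\lambda_1^n)\le h/4$ for small $h_0$ and large $n$. Thus $a_n\in J$ and $Z_n=o(1)$.

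Under (R2), we also have, for $\xi<0$ and $-G\le g<0$,
$$|1-\xi g|\le\max\{1,|g|-1\}<1+x|g|.$$
The values $g_t$ with $t<n$ lie in a fixed compact part of this range. So under (R2), masses of negative slope are $o(b_n)$ at time $n$.

**Step 2: growth of $b$.** Consider the times $n+2i$, up to and including the first at which $b\ge c_0$. We claim that at these times
$$\operatorname{dist}(a,J)\le C_1b/\kappa,\qquad W=o(1).$$
This holds at time $n$. Suppose it holds at a time with $b<c_0$. Then (i)–(iii) apply, and $C_1W\le c_2$. Comparing $a''$ with the image under $H$ of the point of $J$ nearest to $a$, we obtain
$$\operatorname{dist}(a'',J)\le(1+\kappa)\operatorname{dist}(a,J)+C_1b\le\frac{C_1(1+2\kappa)b}\kappa\le\frac{C_1b''}\kappa\le h .$$
In particular $b''\le c_1\le a''$, so Lemma 3(2) controls the minor masses of nonnegative slope. Property (iii) and Step 1 control those of negative slope. This proves the claim.

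By (ii), there is therefore a time $t_1$ with
$$c_0\le b\le c_1,\qquad|a-\bar a|\le2h,\qquad W=o(1).$$
At that time, $Q\ge c_0$ and $A:=a+xb\in[\bar a/2,1]$.

**Step 3: boundedness.** Choose $M>M_\eta$ with $\eta\phi(M-1)<1$. Then choose $\bar W\in(0,\frac12)$ so small that
$$\bar g:=\eta\phi(M-1+\bar W)<1,\qquad\max_{0\le A\le1+\bar W}A\big(1+\eta\phi(1-A+\bar W)\big)^2\le M.$$
Suppose $A\le M$ and $W\le\bar W$, so that $|\rho-(A-1)|\le\bar W$.

- If $\rho\le0$, then $A\le A'\le A(1-g)^2\le M$.
- If $\rho>0$, then $A\ge\frac12$ and $0<g\le\bar g$, so $(1-\bar g)^2/2\le A'\le A$.

Put $\underline A=\frac12\min\{\bar a,(1-\bar g)^2\}$. From $t_1$ on, and as long as $W\le\bar W$, we have $A\in[\underline A,M]$ and $g\in[-\eta\phi(2),\bar g]$.

**Step 4: convergence away from the prior.** Since $x\eta<\eta_\star$, Lemma 6(2) applies with $\xi=x$ and $I=[\underline A/2,M]$. Let $C,\bar S$ be its constants, and put $\underline a=\frac12\min\{\underline A,\bar S,e^{-2C}\}$. Let $t_2\in(t_1,\infty]$ be the first time after $t_1$ with $a<\underline a$.

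Take a finite $t\in(t_1,t_2]$ such that $W\le\bar W$ on $[t_1,t)$. Then $(1-\bar g)^2\underline a\le a_t\le M$ and $b_t\le M/x$, so $Q_t=O(1)$. As $Q_{t_1}\ge c_0$, Lemma 5 gives $\sum_{t_1\le s<t}g_s^2=O(1)$, and then $W_t=O(W_{t_1})=o(1)$. By induction, $W=o(1)$ at all finite times in $[t_1,t_2]$.

If $t_2=\infty$, GD converges by Lemma 5. The limit satisfies $b_\infty\ge c_0a_\infty^x$ and $a_\infty+xb_\infty=1+o(1)$. Whether or not $a_\infty\ge\frac12$, these give $b_\infty\ge c_0/2$. By (3), $\mathrm{Err}\ge\mu c_0/3$.

If $t_2<\infty$, then at time $t_2$ we have $xb\in I$ and $a+W\le\bar S$. By Lemma 6(2), GD converges and $a_\infty\le e^{2C}\underline a\le\frac12$. So $\beta_{\infty,1}\le\mu/2$, and $\mathrm{Err}\ge\mu/2$.

In both cases $\mathrm{Err}\ge\mu c_0/3$, and $c_0$ was chosen independently of $\eta$. ∎

**Remark.** Suppose in addition that $\eta<\eta_{\rm lin}$. Since $F_\eta(\bar a)>1$, some $s_0\in(0,\bar a)$ has $F_\eta(s_0)=1$. Run Step 1 with this $s_0$ and a smaller tolerance. It makes $|\rho_{n+1}|$ as small as desired, with $Z_{n+1}=o(1)$. The contraction argument following (6) needs only $\eta<\eta_{\rm lin}$, and it gives $\mathrm{Err}=o(1)$. So recovery also occurs on a set of positive logarithmic density.

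## B Proofs of Proposition 1 and the Results in Section 3

**Proof of Proposition 1(1).** Let $\phi_1(\rho)=\rho+\rho^3$. Suppose $\Lambda(\hat u)\le\eta_{\rm lin}$ for some $\hat u\in(0,1)$, with associated values $\hat v$ and $q$. The hypothesis says that $\eta_{\rm lin}\phi\le\phi_1$ on $[0,1]$. By (1),
$$q-1\le\phi_1(\hat u),\qquad1-1/q\le\phi_1(\hat v).$$
Choose $u\in(0,\hat u]$ with $q=1+u+u^3$, and set $v=(1-u)q^2-1$. Then $v\ge\hat v>0$, so
$$q\,\phi_1(v)\ge q-1.\tag{12}$$

Put $P=v/u>0$ and $\tau=2u^3-3u^4$. Expanding gives
$$P=1-u+u^2-u^4(2-u+u^2),\qquad qP=1+\tau-u^7(3-u+u^2).\tag{13}$$
Thus $0<qP<1+\tau$, and
$$1+v^2\le1+u^2(1-u+u^2)^2=(1+u^2)(1-\tau)-2u^6 .$$
Multiplying these bounds,
$$q\,\phi_1(v)=u\,qP\,(1+v^2)<u(1+u^2)(1-\tau^2)\le q-1,$$
which contradicts (12). ∎

**Proof of Proposition 1(2).** Write $u,v,q$ for the critical cycle, and let $\eta=\eta_\star$. Equation (11) uses only hardness. By the chain rule it reads $m_-m_+=1$, where
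$$m_-=q-2(1-u)\eta\phi'(u)<q,\qquad m_+=q^{-1}-2(1+v)\eta\phi'(v)<q^{-1}.$$
Both factors must therefore be negative.

The hypothesis is $\rho\phi'(\rho)\le\nu\phi(\rho)$ on $(0,1]$. It gives $\eta\phi'(u)\le\nu(q-1)/u$ and $q=\phi(u)/\phi(v)\le(u/v)^\nu$. Also $(q^2-1)(1-u)=u+v$. So $m_-<0$ implies
$$q(q+1)<2\nu(1+v/u)\le2\nu\big(1+q^{-1/\nu}\big).\tag{14}$$
The left side of (14) increases in $q$, and the right side decreases.

For $\nu=\frac52$, (14) fails at $q=\frac52$, because $(5/2)^{-2/5}<\frac34$. Hence $q_\star<\frac52$ and $\sigma<\frac9{10}$, which gives (R1).

For $\nu=3$, (14) fails at $q=\frac{11}4$, because $(11/4)^{-1/3}<\frac57$ and $\frac{165}{16}>\frac{72}7$. Hence $\sigma<\frac{49}{44}<\frac98$. For $x\in[\frac12,\frac23]$ we have $k\ge\frac29$, so $(2-k)\sigma<2$.

It remains to bound $\eta_\star\phi(1)$. By continuity, some $u\in(0,1)$ has $q=3$. For this $u$ we have $9u+v=8$, so $u>\frac45$. The hypothesis gives $\phi(u)\ge u^3\phi(1)$, and therefore
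$$\eta_\star\phi(1)\le\Lambda(u)\phi(1)\le2/u^3<4 .$$
Since $1-x\le\frac12$, (R2) holds. ∎

**Proof of Corollary 1.** Here $\eta_{\rm lin}\phi(\rho)=\rho+\gamma\rho^3$. Hence
$$f(\rho)=-\rho-\rho^2+(1-2\gamma)\rho^3+O(\rho^4),\qquad f(f(\rho))=\rho-4(1-\gamma)\rho^3+O(\rho^4).$$
For $\gamma\le1$, the loss is soft by Proposition 1(1). For $\gamma<1$, Theorem 2 applies with $p=1$ and $\chi=1-\gamma$.

For $\gamma=1$, take a small $u>0$, and put $q=1+u+u^3$ and $v=f(-u)=(1-u)q^2-1$. By (13),
$$qP=1+\tau+O(u^7),\qquad1+v^2=(1+u^2)(1-\tau)-6u^6+O(u^7).$$
Since $\tau^2=4u^6+O(u^7)$, we get $q\phi_1(v)=q-1-10u^7+O(u^8)$. Thus
$$1+f(f(-u))=(1-u)\,q^2\big(1-\phi_1(v)\big)^2=1-u+20u^7+O(u^8).$$
Theorem 2 applies with $p=3$ and $\chi=5$.

For $\gamma>1$, we have $f(f(-u))<-u$ for small $u>0$. By Lemma 1, $\eta_\star<\eta_{\rm lin}$, so the loss is hard. On $(0,1]$,
$$\frac{\rho\phi'(\rho)}{\phi(\rho)}\le\frac{1+3\gamma}{1+\gamma}.$$
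This is always below $3$, and it is at most $\frac52$ when $\gamma\le3$. Proposition 1(2) and Theorem 3 give the jump. ∎

**Proof of Corollary 2.** The Hessian is $l''(r)\nabla r\nabla r^\top+l'(r)\nabla^2r$, which vanishes at $r=0$. Since $\eta_\star<\infty=\eta_{\rm lin}$, the loss is hard. Finally, $r\,l''(r)=(m-1)\,l'(r)$, so Proposition 1(2) and Theorem 3 apply. ∎
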